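# A MAXIMUM PRINCIPLE FOR FICTITIOUS PLAY IN CONCAVE–CONVEX GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which ways of averaging the past make fictitious play converge in all continuous concave–convex zero-sum games on finite dimensional compact convex sets. Both players use the same weights, the weight of each fixed stage tends to zero, and best responses may have vanishing errors. We show that a scalar maximum principle on the weights is sufficient. If the weight of a past stage never increases, it is also necessary, and convergence in the single game $x\max(y,0)$ implies convergence in all these games. For scale invariant weights given by a density, and for the corresponding best response dynamics with memory, convergence in all these games holds exactly when the memory kernel is geometrically infinitely divisible. Every other kernel fails on an open set of games, even with exact best responses.

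## 1. Introduction

In Brown's fictitious play [4] each player responds optimally to the arithmetic mean of the opponent's past moves. Robinson [19] proved that these means approach the optimal strategies in a finite zero-sum game. Harris [8] and Hofbauer [9] recovered this from the best response dynamics, and Hofbauer and Sorin [10] extended the method to continuous concave–convex games. The method covers updates $z_{n+1}=(1-\gamma_n)z_n+\gamma_nb_n$ with vanishing, nonsummable steps. It also tolerates vanishing errors ([3], [16], see also [21]), and it has recently been applied to monotone variational inequalities [11].

These results need the new belief to depend only on the previous belief and the last move. Most ways of weighting the past are not of this form: examples are sliding windows, hyperbolic discounting and Cesàro means of order other than one. General averaging processes appear in [18], in connection with realized payoffs. Non-exponential revision times are studied in [14] for pairwise comparison dynamics.

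This paper identifies the property of an average that is responsible for the theorem of [10]. It is an asymptotic form of the complete maximum principle, the condition by which Hunt [12] characterized potential kernels of Markov processes. We prove that it is sufficient for arbitrary arrays of weights which forget each fixed stage. We prove that it is necessary within a class containing all fading memories. For scale invariant weights it becomes an explicit condition on a Laplace transform. The convergence proof uses no differential inclusion and is short even for the arithmetic mean. It gives no rate in discrete time, where the classical process can already be very slow [1].

## 2. The main results

A *game* is a continuous function $U:X\times Y\to\mathbb R$, concave in $x$ and convex in $y$, where $X,Y$ are compact convex subsets of Euclidean spaces. Put $Z=X\times Y$. For $b=(p,q)$ and $z=(x,y)$ in $Z$ let
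$$\Phi(b,z)=U(p,y)-U(x,q),\qquad V(z)=\max_{b\in Z}\Phi(b,z),\qquad \Delta(b,z)=V(z)-\Phi(b,z).$$
The function $\Phi$ is concave in $b$, convex in $z$, and $\Phi(z,z)=0$. The duality gap $V$ is continuous, convex and nonnegative, and its zeros are the saddle points. The number $\Delta(b,z)\ge0$ is the sum of the errors made by $p$ and $q$ as responses to $y$ and $x$.

An *averaging rule* is an array $W=(w_{nj})_{0\le j<n}$ of nonnegative numbers with $\sum_jw_{nj}=1$ for each $n$ and $\lim_nw_{nj}=0$ for each $j$. Write $(Wf)_n=\sum_{j<n}w_{nj}f_j$. A *play* is a sequence $(b_n)$ in $Z$ such that
$$\Delta(b_n,z_n)\to0,\qquad\text{where } z_n=(Wb)_n. \tag{1}$$
It is *exact* if $\Delta(b_n,z_n)=0$ for all large $n$. The rule *solves* the game if $V(z_n)\to0$ along every play. The game then has a value and $z_n$ approaches the set of saddle points.

The rule satisfies the *maximum principle* if, for every bounded real sequence $f$,
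$$\limsup_n\,(Wf)_n=\limsup_n\,\min\{f_n,(Wf)_n\}. \tag{2}$$
Thus the averages approach their upper limit along stages at which the current term is, asymptotically, at least as large.

The rule is *responsive* if for each $\delta>0$ there is $\eta>0$ such that, for all large $m$ and all $n>m$,
$$\sum_{m\le j<n}w_{nj}\le\eta\quad\Longrightarrow\quad\sum_j|w_{nj}-w_{mj}|\le\delta. \tag{3}$$
Here $w_{mj}=0$ for $j\ge m$. The condition says that beliefs move only by giving weight to new observations. Every *fading* rule, meaning $w_{n+1,j}\le w_{nj}$ for $j<n$, is responsive with $\eta=\delta/2$.

**Theorem 1.** *For an averaging rule $W$ consider the following statements.*

*(a) $W$ satisfies the maximum principle.*

*(b) $W$ solves every game.*

*(c) $W$ solves the game $U_0(x,y)=xy^+$ on $[0,1]\times[-1,1]$, where $y^+=\max(y,0)$.*

*Then (a) implies (b), and (b) implies (c). If $W$ is responsive, in particular if it is fading, the three are equivalent.*

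Now let $k$ be a probability density on $(0,\infty)$. The *best response dynamics with memory $k$* is
$$z(t)=(k*b)(t)=\int_0^\infty k(s)\,b(t-s)\,ds,\qquad \Delta(b(t),z(t))=0\ \text{ for a.e. } t>0. \tag{4}$$
A *solution* is a Borel map $b:\mathbb R\to Z$ satisfying (4). Its *history*, the restriction to $t\le0$, is arbitrary. For $k(s)=e^{-s}$ one has $\dot z=b-z$, which is the dynamics of [10].

The discrete analogue of (4) is scale invariant. Put $g(u)=k(-\ln u)/u$, a density on $(0,1)$. A rule has *profile $k$* if
$$\sum_{j<n}\Big|w_{nj}-\int_{j/n}^{(j+1)/n}g(u)\,du\Big|\to0. \tag{5}$$
The arithmetic mean has profile $e^{-s}$.

Following [15], $k$ is *geometrically infinitely divisible* (g.i.d.) if for each $\varepsilon\in(0,1)$ there is a probability density $\rho_\varepsilon$ on $(0,\infty)$ with
$$k=\varepsilon\rho_\varepsilon+(1-\varepsilon)\,\rho_\varepsilon*k. \tag{6}$$
In the theory of Volterra equations such kernels are called completely positive [5].

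If $\hat k$ denotes the Laplace transform, $k$ is g.i.d. exactly when $1/\hat k$ is a Bernstein function, that is, has a completely monotone derivative. Indeed, (6) reads $\hat\rho_\varepsilon=1/(1-\varepsilon+\varepsilon/\hat k)$, and this is completely monotone when $1/\hat k$ is Bernstein. Conversely, under (6), $1/\hat k-1$ is the pointwise limit as $\varepsilon\to0$ of the Bernstein functions $(1-\hat\rho_\varepsilon)/\varepsilon$. See [20] for these closure properties.

**Theorem 2.** *Let $k$ be a probability density on $(0,\infty)$. In every game, (4) has a solution for every history.*

*(i) If $k$ is g.i.d., then in every game every solution satisfies*
$$V(z(t))\le\int_t^\infty k(s)\,V(b(t-s))\,ds\le(\max V)\int_t^\infty k(s)\,ds\qquad(t\ge0), \tag{7}$$
*and every rule with profile $k$ solves every game.*

*(ii) If $k$ is not g.i.d., there are a cube $X$ and a set of games on $X\times X$, open among games in the uniform norm, in each of which the following holds. For a uniformly open nonempty set of histories, every solution has $V(z(t))\ge1/2$ for all $t\ge0$. For every rule with profile $k$ there are finitely many initial moves after which every exact continuation has $V(z_n)\ge1/2$ forever. This set of games contains a strongly concave–convex polynomial.*

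For exponential memory and a constant history, (7) is the estimate $V(z(t))\le e^{-t}V(z(0))$ of [10]. The first inequality in (7) is an equality for $U=y-x$ on $[0,1]^2$. The polynomial game in (ii) has unique best responses, so the failure does not depend on ties.

Theorem 1 is proved in Section 4 and Theorem 2 in Section 5. Section 6 gives examples.

## 3. Properties of averaging operators

### 3.1. The resolvent

Let $\Omega=\beta\mathbb N\setminus\mathbb N$ be the compact space of free ultrafilters on $\mathbb N$. Limits along ultrafilters identify bounded sequences modulo null sequences with $C(\Omega)$. This identification commutes with continuous functions of finitely many sequences, and it turns $\limsup$ into $\max$.

An averaging rule maps null sequences to null sequences. It therefore induces a Markov operator $W$ on $C(\Omega)$, that is, a positive linear operator with $W1=1$. By the Riesz theorem we may regard Markov operators as Markov kernels on the Baire sets.

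The next lemma is the classical passage from the maximum principle to a resolvent [12]. For the arithmetic mean, the invertibility in its proof is essentially Mercer's theorem [7].

**Lemma 1.** *If (2) holds, there are Markov operators $R_\varepsilon$, $0<\varepsilon<1$, on $C(\Omega)$ which commute with each other and with $W$ and satisfy*
$$W=\varepsilon R_\varepsilon+(1-\varepsilon)R_\varepsilon W, \tag{8}$$
$$R_\varepsilon-R_\varepsilon R_\delta=\frac\delta\varepsilon\,(R_\delta-R_\varepsilon R_\delta). \tag{9}$$

*Proof.* Let $T_\varepsilon=\varepsilon I+(1-\varepsilon)W$. By (2),
$$\max Wf=\max\,\min\{f,Wf\}\le\max T_\varepsilon f. \tag{10}$$
Applied to $\pm f$, this gives $\|Wf\|\le\|T_\varepsilon f\|$, hence $\varepsilon\|f\|\le2\|T_\varepsilon f\|$. So the $T_\varepsilon$ are bounded below, uniformly on each interval $[\varepsilon_0,1]$ with $\varepsilon_0>0$. Since $T_1=I$, they are invertible by the method of continuity.

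Put $R_\varepsilon=WT_\varepsilon^{-1}$. Then $R_\varepsilon1=1$, and $\max R_\varepsilon h\le\max h$ by (10), so $R_\varepsilon$ is Markov. Equation (8) is $W=R_\varepsilon T_\varepsilon$. Equation (9) follows on multiplying $T_\delta-W=(\delta/\varepsilon)(T_\varepsilon-W)$ by $WT_\varepsilon^{-1}T_\delta^{-1}$. □

### 3.2. Averages of best responses

In this subsection $\Omega$ is any measurable space, and $W$ and $R_\varepsilon$ are commuting Markov kernels satisfying (8). Fix a game, a measurable map $b:\Omega\to Z$ and a point $\omega_0$. Put $z=Wb$ and $\mu=W(\omega_0,\cdot)$. By (8),
$$z=\varepsilon R_\varepsilon b+(1-\varepsilon)R_\varepsilon z. \tag{11}$$
In particular $R_\varepsilon z\to z$ uniformly as $\varepsilon\to0$.

The following inequality takes the place of the envelope theorem used in [10].

**Lemma 2.** *If $c:\Omega\to Z$ is measurable and $R_\varepsilon b\to c$ in $\mu$-measure along a sequence $\varepsilon\to0$, then*
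$$V(z(\omega_0))\le\int_{\{\Delta(c,z)>0\}}V(c)\,d\mu .$$

*Proof.* Put $v=V(z)$ and $G=\{\Delta(c,z)=0\}$. Let $h_\varepsilon=\Phi(c,R_\varepsilon b)$ on $G$ and $h_\varepsilon=V(R_\varepsilon b)$ off $G$. We claim that
$$v\le\varepsilon h_\varepsilon+(1-\varepsilon)V(R_\varepsilon z)\le\varepsilon h_\varepsilon+(1-\varepsilon)R_\varepsilon v .$$
On $G$ we have $v=\Phi(c,z)$, so the first inequality follows from (11), the convexity of $\Phi(c,\cdot)$ and $\Phi(c,\cdot)\le V$. Off $G$ it follows from the convexity of $V$. The second inequality is Jensen's.

Apply $W$. By (8),
$$\varepsilon R_\varepsilon v=Wv-(1-\varepsilon)WR_\varepsilon v\le\varepsilon Wh_\varepsilon .$$
Hence $V(R_\varepsilon z(\omega_0))\le R_\varepsilon v(\omega_0)\le\int h_\varepsilon\,d\mu$. The left side tends to $V(z(\omega_0))$. The functions $h_\varepsilon$ are uniformly bounded and converge in measure to $\Phi(c,c)=0$ on $G$ and to $V(c)$ off $G$. □

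**Lemma 3.** *Assume also (9), and that $\Delta(b,z)=0$ on $\Omega$. Then there is a map $c$ as in Lemma 2 with $\Delta(c,z)=0$ $\mu$-almost everywhere.*

*Proof.* The first part is a mean ergodic argument for resolvents, compare [22]. By (8), $(1-\varepsilon)\mu R_\varepsilon\le\mu$. Hence $R_\varepsilon$ acts on $L^2(\mu)$ with norm at most $(1-\varepsilon)^{-1/2}$.

Choose $\delta_i\to0$ such that $R_{\delta_i}b$ has a weak limit $c$ in $L^2(\mu)$. For fixed $\varepsilon$, (9) shows that $R_\varepsilon R_{\delta_i}b\to R_\varepsilon b$ uniformly. Thus $R_\varepsilon c=R_\varepsilon b$ in $L^2(\mu)$ for every $\varepsilon$, and
$$\|R_{\delta_i}b\|_2=\|R_{\delta_i}c\|_2\le(1-\delta_i)^{-1/2}\|c\|_2 .$$
Together with weak convergence this gives strong convergence. In particular $c$ may be taken $Z$-valued.

Next,
$$\iint|z(\omega')-z(\omega)|^2R_\varepsilon(\omega,d\omega')\,\mu(d\omega)\le\Big(1+\frac1{1-\varepsilon}\Big)\|z\|_2^2-2\langle z,R_\varepsilon z\rangle\longrightarrow0 .$$
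The function $\Delta$ is uniformly continuous, convex in its first argument, and zero at $(b(\omega'),z(\omega'))$. Therefore
$$\int\Delta(R_\varepsilon b,z)\,d\mu\le\iint\Delta(b(\omega'),z(\omega))\,R_\varepsilon(\omega,d\omega')\,\mu(d\omega)\longrightarrow0 .$$
It follows that $\int\Delta(c,z)\,d\mu=0$. □

## 4. Convergence theorems

### 4.1. Sufficiency

*Proof of Theorem 1, (a)⇒(b).* A play defines continuous maps $b,z:\beta\mathbb N\setminus\mathbb N\to Z$ with $z=Wb$. By (1), $\Delta(b,z)=0$. Lemmas 1–3 give $V(z(\omega_0))\le0$ at every point $\omega_0$. This means $V(z_n)\to0$. □

The implication (b)⇒(c) is trivial.

### 4.2. The test game

**Lemma 4.** *Let $W$ be responsive and violate (2). Then there are $\gamma>0$ and a sequence $f$ with $|f|\le1$ and $\limsup Wf\le0$ such that*
$$\sum_{j<m}w_{nj}f_j+w_{nm}\ge\gamma \tag{12}$$
*for pairs $m<n$ with $m$ arbitrarily large.*

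*Proof.* Subtracting a constant from a violating sequence and rescaling, we obtain $f$ and $\delta>0$ such that, with $F=Wf$,
$$|f|\le1,\qquad\limsup F=0,\qquad\min\{f_n,F_n\}\le-2\delta\ \text{ for large } n.$$
Let $\eta<1$ correspond to $\delta$ in (3). We have $F_m\le-2\delta$ infinitely often. Otherwise $f\le-2\delta$ eventually, and then $\limsup F<0$.

Take a large $n$ with $F_n>-\delta\eta/2$, and let $m<n$ be the last index with $F_m\le-2\delta$. Then $m\to\infty$ with $n$, and $f_j\le-2\delta$ for $m<j<n$. Since $F_n-F_m>\delta$, (3) gives $\sum_{m\le j<n}w_{nj}>\eta$.

If $w_{nm}\ge\eta/2$ for infinitely many of these pairs, the zero sequence satisfies the lemma. Otherwise the stages $m<j<n$ eventually have weight at least $\eta/2$. The left side of (12) is then at least $F_n+\delta\eta\ge\delta\eta/2$. □

*Proof of Theorem 1, (c)⇒(a).* Let $W$ be responsive and violate (2). Take $f,\gamma$ from Lemma 4 and put $F=Wf$. In the game $U_0$,
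$$V(z)=y^+,\qquad\Delta(b,z)=(1-p)y^++xq^+ .$$
We build a play in consecutive rounds $i=1,2,\dots$, after an arbitrary move at stage $0$.

Let round $i$ start at stage $N_0$. Choose $N_0<N_1<\dots<N_{i+1}$ so that $F_l\le1/i$ for $l\ge N_1$, and so that every row $l\ge N_{h+1}$ gives total weight at most $1/i$ to the stages before $N_h$. Choose a pair in (12) with $m\ge N_{i+1}$ such that row $n$ gives weight at most $\gamma/4$ to the stages before $N_{i+1}$. The round ends with stage $n$.

Put $\theta_l=0$ on $[N_0,N_2)$, $\theta_l=(h-1)/i$ on $[N_h,N_{h+1})$ for $2\le h\le i$, and $\theta_l=1$ from $N_{i+1}$ on. In this round player 2 plays
$$q_l=\theta_lf_l\quad(l<m),\qquad q_m=1,\qquad q_l=0\quad(m<l\le n).$$
Player 1 plays $p_l=1$ if $y_l>4/i$, and $p_l=0$ otherwise.

Let $N_1\le l\le m$. Outside a set of stages of weight at most $1/i$ in row $l$, we have $|q_j-\theta_lf_j|\le1/i$. Hence $y_l\le\theta_lF_l+3/i\le4/i$, and $p_l=0$. It follows that $x_l\le1/i$ on $[N_2,m]$, while $q_l=0$ in the rest of the round. So $\Delta(b_l,z_l)\le5/i$ throughout the round, and we have a play.

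By (12), $y_n\ge\gamma/2$ at the end of each round. Thus $W$ does not solve $U_0$. □

Some assumption like responsiveness is needed here. Let row $n$ be uniform on the stages $j<n$ with $n-j$ odd. Then $f_j=(-1)^j$ violates (2). But for any play, both $(p_{2i},q_{2i+1})_i$ and $(p_{2i+1},q_{2i})_i$ are plays for the arithmetic mean. By Proposition 5 below, this rule solves every game.

### 4.3. Recursive rules

**Proposition 5.** *Let $W$ be an averaging rule with $\sum_j|w_{n+1,j}-w_{nj}|\to0$. Suppose that each row $n+1$ is a convex combination of the unit mass at $n$ and the rows $1,\dots,n$. Then $W$ satisfies (2), and so solves every game.*

*Proof.* Each $F=Wf$ satisfies $F_{n+1}=\gamma_nf_n+\sum_{m\le n}\pi_{nm}F_m$, with nonnegative coefficients independent of $f$. If (2) fails, then after adding a constant there are $\delta>0$ and $N$ such that $\limsup F>0$ and
$$\min\{f_n,F_n\}\le-\delta,\qquad|F_{n+1}-F_n|<\delta\qquad(n\ge N).$$
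For $n\ge N$, $F_{n+1}>0$ forces $f_n<0$. Hence $F_{n+1}^+\le\sum_m\pi_{nm}F_m^+$.

The sequence $H=\|f\|_\infty W1_{\{j<N\}}$ satisfies this recursion with equality, and $H_n\ge F_n^+$ for $n\le N$. So $F_n^+\le H_n\to0$, a contradiction. □

This contains the case of vanishing nonsummable stepsizes. It also covers discounting with decreasing impatience.

**Corollary 6.** *Let $(a_j)$ be positive, nonincreasing and log-convex, with $\sum a_j=\infty$. The rule with $w_{nj}$ proportional to $a_{n-1-j}$ solves every game.*

*Proof.* Normalize $a_0=1$. The rule is fading and $w_{n+1,n}\to0$, so consecutive rows become close. By Kaluza's theorem [13], log-convexity implies $a_n=\sum_{i=1}^nc_ia_{n-i}$ for $n\ge1$, with all $c_i\ge0$. The sums $S_n=\sum_{j<n}a_{n-1-j}f_j$ therefore satisfy $S_{n+1}=f_n+\sum_{i=1}^nc_iS_{n+1-i}$. After normalization, Proposition 5 applies. □

Hyperbolic discounting, $a_j=1/(1+j)$, is an example. Geometric discounting gives in general only approximate convergence [10, Section 5.2].

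## 5. Continuous counterpart

### 5.1. Convergence

Call $b$ a *$\sigma$-solution* if $\Delta(b(t),z(t))\le\sigma$ for a.e. $t>0$, where $z=k*b$. By continuity of translation in $L^1$, the maps $k*b$ with $b$ valued in $Z$ have a common modulus of continuity.

Let $W$ have profile $k$. Given a sequence $(b_n)$ in $Z$, put $b(t)=b_{\lfloor Ne^t\rfloor}$. Then $z(\ln(n/N))=\int_0^1g(u)b_{\lfloor nu\rfloor}du$. So (5) gives
$$\sup_{t\ge0}\big|z(t)-z_{\lfloor Ne^t\rfloor}\big|\to0\qquad(N\to\infty), \tag{13}$$
uniformly in the sequence.

**Lemma 7.** *Every history has a solution. If $V(z(t))\to0$ uniformly over all solutions in a game, then for each $\delta>0$ there are $\sigma,T>0$ such that all $\sigma$-solutions satisfy $V(z(t))\le\delta$ for $t\ge T$.*

*Proof.* Let $b^i$ be $\sigma_i$-solutions with $\sigma_i\to0$. A subsequence converges weak\* to some $Z$-valued $b$, and then $z^i\to z=k*b$ locally uniformly. Hence $\int_0^T\Delta(b^i,z)\,dt\to0$ for each $T$. This integral is convex and $L^2$-continuous in $b^i$, hence weakly lower semicontinuous. So $b$ is a solution.

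For existence, apply this to the maps $b^i$ which continue the history by playing on $(j/i,(j+1)/i]$ a best response to $z^i(j/i)$.

For the second claim, choose $T$ with $V(z(T))\le\delta/2$ for all solutions. The compactness just proved gives $\sigma$ with $V(z(T))\le\delta$ for all $\sigma$-solutions. Apply this to the shifts $b(\cdot+t_0)$, $t_0\ge0$. □

*Proof of Theorem 2(i).* Apply Lemma 2 on $\Omega=\mathbb R$, with $W$ and $R_\varepsilon$ the convolutions by $k$ and $\rho_\varepsilon$, and with $\omega_0=t$. Since $\hat\rho_\varepsilon\to1$, the $\rho_\varepsilon$ form an approximate identity. Thus $R_\varepsilon b\to b$ in $L^1_{\rm loc}$, and so in $\mu$-measure. Lemma 2 with $c=b$ gives (7).

Now let $W$ be a rule with profile $k$, and let $f$ be a bounded sequence. Put $\tilde f(t)=f_{\lfloor e^t\rfloor}$ and $\tilde F=k*\tilde f$. By (6), $\tilde F=\rho_\varepsilon*(\varepsilon\tilde f+(1-\varepsilon)\tilde F)$. With $F=Wf$ and $M=\limsup F$, (13) yields
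$$M\le\limsup_n\big(\varepsilon f_n+(1-\varepsilon)F_n\big).$$
If $\min\{f_n,F_n\}\le M-\delta$ for large $n$, the right side is at most $\max\{M-\varepsilon\delta,\ M-\delta+2\varepsilon\|f\|_\infty\}$. This is impossible for small $\varepsilon$. So (2) holds and Theorem 1 applies. □

### 5.2. Three lemmas for the converse

The game in Theorem 2(ii) will make both players travel around a closed curve. Lemma 8 provides the payoffs along this curve, Lemma 9 extends them to a game, and Lemma 10 keeps the motion stable.

**Lemma 8.** *If $k$ is not g.i.d., there are $f\in C_c(\mathbb R)$ and $\delta\in(0,1)$ such that $F=k*f$ attains its maximum only at $0$, $F(0)=1$, and*
$$f(s)+f(s')\le0\qquad\text{whenever }|s+s'|\le\delta. \tag{14}$$

*Proof.* The linear Volterra equation (6) has a unique locally integrable solution $\rho_\varepsilon$ [6, Chapter 2]. If it is nonnegative, integration of (6) shows that it has mass one. So for some $\varepsilon$ it is negative on a set of positive measure. Choose $T$ and a continuous $h\le0$, supported in $(0,T)$, with $(\rho_\varepsilon*h)(T)>0$. Put
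$$F_1=\rho_\varepsilon*h,\qquad f_1=\big(h-(1-\varepsilon)F_1\big)/\varepsilon .$$
Both are continuous and vanish on $(-\infty,0]$, and $k*f_1=F_1$ by (6). At the first maximizer $t_0$ of $F_1$ on $(-\infty,T]$ we have $F_1(t_0)>0>f_1(t_0)$.

Redefine $f_1$ after $t_0$ so that it is continuous, negative on $[t_0,t_1)$ and zero from $t_1$ on. Again put $F_1=k*f_1$. For $t\ge t_1$,
$$F_1(t)\le(\max f_1)\int_{t_1-t_0}^\infty k<F_1(t_0)$$
if $t_1$ is large. So all global maximizers of $F_1$ lie in $[t_0,t_1)$, where $f_1<0$. Translate and rescale so that the first of them is $0$ and $F_1(0)=1$.

Choose $\delta\in(0,1)$ with $f_1<0$ on $[-2\delta,2\delta]$. Choose $S$ such that $[-S,S]$ contains the support of $f_1$, and hence the maximizers of $F_1$. Let $s_0$ be the left endpoint of the support of $k$. Take $\zeta\in C_c(\mathbb R)$, $\zeta\ge0$, which is zero on $(-\infty,-s_0]$, positive on $(-s_0,S+\delta]$, and at least $2\max f_1$ on $[\delta,S+\delta]$. Put $f=f_1-\zeta$.

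The function $k*\zeta$ vanishes on $(-\infty,0]$ and is positive on $(0,S]$. So $F$ has the required maximum. If $f(s')>0$, then $s'\in[-S,-2\delta)$. In that case $|s+s'|\le\delta$ implies $s\in[\delta,S+\delta]$, and $f(s)\le-\max f_1\le-f(s')$. This proves (14). □

The next construction is in the spirit of Afriat's rationalization of demand data [2].

**Lemma 9.** *Let $X$ be compact and convex. Let $\mathcal D$ be a nonempty compact set of pairs $(a,\ell)$, with $a\in X$ and $\ell$ affine, such that*
$$\ell(a')+\ell'(a)\le0\qquad\text{for all }(a,\ell),(a',\ell')\in\mathcal D. \tag{15}$$
*Put $A(y)=\max_{\mathcal D}\ell(y)^+$. There is a game $U$ on $X\times X$ with $U(x,y)=-U(y,x)$ and the following property. If $A(y)>0$ and all pairs with $\ell(y)=A(y)$ have the same first component $a$, then $a$ is the unique maximizer of $U(\cdot,y)$, and $U(a,y)=A(y)$.*

*Proof.* Let $K>0$ bound the slopes of the $\ell$. Call an affine function $m$ *admissible for $y$* if its slope is at most $K$, $m\ge-A$ on $X$, and $m(a)\ge\ell(y)$ for all $(a,\ell)\in\mathcal D$. Define
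$$G(x,y)=\inf\{m(x):m\text{ admissible for }y\},\qquad U(x,y)=\tfrac12\big(G(x,y)-G(y,x)\big).$$
The constant $A(y)$ is admissible, so $-A(x)\le G(x,y)\le A(y)$. The function $G$ is concave and $K$-Lipschitz in $x$. It is convex in $y$, because admissibility is a convex condition on $(m,y)$. It is $K$-Lipschitz in $y$, because $m+K|y-y'|$ is admissible for $y'$ when $m$ is admissible for $y$. So $U$ is a game, and $U(x,y)\le A(y)$.

Let $(a,\ell)\in\mathcal D$. By definition $G(a,y)\ge\ell(y)$. By (15), $-\ell$ is admissible for $a$, so $G(y,a)\le-\ell(y)$. Hence $U(a,y)\ge\ell(y)$, which gives $U(a,y)=A(y)$ for $y,a$ as in the statement.

For such $y,a$ and for $x\ne a$, take an affine $h$ with $h(x)<0<h(a)$. The pairs $(a',\ell')$ with $h(a')\le0$ form a compact set on which $\ell'(y)<A(y)$. So $A(y)+\tau h$ is admissible for small $\tau>0$. This gives $G(x,y)<A(y)$, hence $U(x,y)<A(y)$. □

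**Lemma 10.** *Let $\nu$ be a probability density on $(0,\infty)$ with bounded support. There is $C$ such that, if a bounded Borel function $u$ on $(-\infty,T]$ vanishes for $t<0$ and $|u-\nu*u|\le\epsilon$, then*
$$|u(t)-u(t')|\le C\epsilon\,(1+|t-t'|)\qquad(t,t'\le T).$$

*Proof.* Put $\bar\nu(s)=\int_s^\infty\nu$ for $s\ge0$, $h=u-\nu*u$, and $H(t)=\int_{-\infty}^th$. Then $H=\bar\nu*u$, so $(\delta_0-\nu+\bar\nu)*u=h+H$.

The measure $\delta_0-\nu+\bar\nu$ has Laplace transform $(1-\hat\nu(\lambda))(1+1/\lambda)$. Its value at $0$ is the mean of $\nu$, and $|\hat\nu|<1$ elsewhere in $\operatorname{Re}\lambda\ge0$. So it has no zero in this half-plane. By the Paley–Wiener theorem [6, Chapter 2], such an element of $\delta_0+L^1(\mathbb R_+)$ has a convolution inverse $J$ of the same form. Thus $u=J*(h+H)$, and $C=2\|J\|$ will do. □

### 5.3. Persistent cycling

**Proposition 11.** *If $k$ is not g.i.d., there are a cube $X$, a game on $X\times X$, a smooth periodic curve $E$ in $X$ and $\sigma\in(0,1)$ with the following property. Every $\sigma$-solution with $|b(t)-(E(t),E(t))|\le\sigma$ on $[-1/\sigma,0)$ satisfies $V(z(t))\ge1$ for all $t\ge0$.*

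*Proof.* Take $f,F,\delta$ from Lemma 8. We choose, in this order, a small $\eta\in(0,1/2)$, a large period $L$, a small radius $r$, and $\sigma$. Constants in $O(\cdot)$ depend on none of these.

*Step 1: two test functions.* Fix $S$ with $\int_0^Sk\ge1/2$. Fix a nondecreasing $C^2$ function $\psi$ whose derivative has compact support and equals $1$ on $[-2S-2,2]$. Write $k(s)\psi'(-s)=c_0\chi(s)$, where $\chi$ is a probability density. Then $\chi$ has bounded support and $c_0\ge1/2$.

Let $\Xi$ be the set of Borel functions $\xi$ on $[0,\infty)$ with $|\xi(s)|\le\eta(1+s)$. Put
$$I_\xi(u)=\int k(s)f(\xi(s)-s-u)\,ds,\qquad J_\xi(u)=\int k(s)\big[\psi(\xi(s)-s-u)-\psi(-s)\big]ds .$$
As $\eta\to0$, $I_\xi(u)\to F(-u)$ uniformly in $u$ and $\xi$. For $|u|\le1$,
$$J_\xi'(u)\le-\tfrac12,\qquad J_\xi(u)=c_0\Big(\int\chi\xi-u\Big)+O(\eta^2+u^2). \tag{16}$$
The first bound holds because $\psi'(\xi(s)-s-u)=1$ for $s\le S$. The second is Taylor's formula, since the integrand vanishes outside a fixed bounded interval.

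*Step 2: passing to finite dimension.* Choose real trigonometric polynomials $f_L,\psi_L$ of period $L$ as follows. The first is within $1/L$ of the periodic extension of $f|_{[-L/2,L/2]}$. The second is within $1/L$ of $\psi$ in $C^1[-L/4,L/4]$, and its $C^1(\mathbb R)$ norm is bounded independently of $L$.

Substitute them for $f$ in $I_\xi$ and for the first $\psi$ in $J_\xi$. For large $L$ this changes $I_\xi$ on $[-L/2,L/2]$, and $J_\xi,J_\xi'$ on $[-1,1]$, by at most $\eta^2$, uniformly in $\xi$. Indeed, $|\xi(s)-s|\le L/5$ for $s\le L/8$, and the remaining mass of $k$ tends to zero. By (14) we may also assume
$$f_L(s)+f_L(s')\le\tfrac14\qquad\text{if }\operatorname{dist}(s+s',L\mathbb Z)\le\delta. \tag{17}$$

Let $d$ bound the degrees. Put $X=[-1,1]^{2d}$ and
$$E(\varphi)=\big(\cos(2\pi j\varphi/L),\ \sin(2\pi j\varphi/L)\big)_{1\le j\le d}.$$
There are affine functions $\ell_\theta,h_\theta$ on $X$, smooth and periodic in $\theta$, with
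$$\ell_\theta(E(\varphi))=f_L(\varphi-\theta)-\tfrac14,\qquad h_\theta(E(\varphi))=\psi_L(\varphi-\theta)-\int k(s)\psi(-s)\,ds .$$
Choose $r>0$ so that $\ell_\theta$, $h_\theta$ and $\partial_\theta h_\theta$ vary by at most $\eta^2$ over distance $2r$, for all $\theta$. Define
$$P(c,\xi)=\int k(s)E(c-s+\xi(s))\,ds,\qquad\mathcal N_c=\{y\in X:\operatorname{dist}(y,P(c,\Xi))\le r\}.$$
This distance is continuous in $(y,c)$ and periodic in $c$, so $\mathcal N=\bigcup_c\mathcal N_c$ is compact.

Suppose $|y-P(c,\xi)|\le2r$. Then $\ell_{c+u}(y)+\frac14$ is within $2\eta^2$ of $I_\xi(u)$ for $|u|\le L/2$. Also $h_{c+u}(y)$ and its derivative in $u$ are within $2\eta^2$ of $J_\xi(u)$ and $J'_\xi(u)$ for $|u|\le1$. For small $\eta$, Lemma 8 and (16) give two conclusions.

(A) $\max_\theta\ell_\theta(y)\ge1/2$, and every maximizer is within $\delta/4$ of $c$ modulo $L$.

(B) The function $\theta\mapsto h_\theta(y)$ has a unique zero $\Theta$ in $[c-1,c+1]$. It is within $\delta/4$ of $c$, and
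$$\Theta=c+\int\chi\xi+O(\eta^2). \tag{18}$$

For (B), the derivative is at most $-1/4$ and $h_c(y)=O(\eta)$. So $\Theta-c=O(\eta)$, and (16) then gives (18).

If $y\in\mathcal N_c\cap\mathcal N_{c'}$, then $c$ and $c'$ are within $\delta/2$ modulo $L$ by (A). By (B) the two zeros agree modulo $L$. We obtain a map $\Theta:\mathcal N\to\mathbb R/L\mathbb Z$. Its graph is closed, so it is continuous.

*Step 3: the game.* Put $\tau=1/(8d)$. Let $\mathcal D$ be the compact set of pairs
$$\Big(E(\Theta(y)),\ \ell_\theta+\tau\big(2\langle y,\cdot\rangle-|y|^2\big)\Big),\qquad y\in\mathcal N,\quad\theta\in\operatorname*{argmax}_\vartheta\ell_\vartheta(y).$$
Consider two pairs, coming from $(y,\theta)$ and $(y',\theta')$. Since $2\langle y,E\rangle-|y|^2\le|E|^2=d$, the left side of (15) is at most
$$f_L(\Theta(y')-\theta)+f_L(\Theta(y)-\theta')-\tfrac12+2\tau d .$$
By (A) and (B) the two arguments sum to within $\delta$ of $L\mathbb Z$. So (17) gives (15). Let $U$ be the game of Lemma 9.

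At $y\in\mathcal N$, the affine function coming from $(y',\theta')$ equals $\ell_{\theta'}(y)+\tau|y|^2-\tau|y-y'|^2$. It is maximal only if $y'=y$. Hence, for either player, $E(\Theta(y))$ is the unique best response to $y\in\mathcal N$. Moreover $V\ge1$ on $\mathcal N\times\mathcal N$ by (A).

*Step 4: the beliefs stay in $\mathcal N$.* Choose $\sigma<\min(1,r/4)$ with $\operatorname{diam}(X)\int_{1/\sigma}^\infty k\le r/4$. By compactness, we may also require that every response to $y\in\mathcal N$ with error at most $\sigma$ is within $r/4$ of $E(\Theta(y))$.

Consider a $\sigma$-solution as in the statement, with $z=(x,y)$. Both $x(0)$ and $y(0)$ are within $r/2$ of $P(0,0)$. As long as $x,y\in\mathcal N$ on $[0,T]$, write
$$\Theta(y(t))=t+u_1(t),\qquad\Theta(x(t))=t+u_2(t)\pmod L,$$
with $u_i$ continuous on $[0,T]$ and, by (18), $u_i(0)=O(\eta^2)$. Set $u_i=0$ on $(-\infty,0)$ and
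$$H(T)=\max_i\sup_{t,t'\le T}\frac{|u_i(t)-u_i(t')|}{1+|t-t'|}.$$
The function $H$ is nondecreasing. It is continuous, since its increment over an interval is bounded by the oscillations of the $u_i$ there. The times $T\ge0$ such that $x,y\in\mathcal N$ on $[0,T]$ and $H(T)\le\eta$ thus form a closed interval containing $0$.

Let $T$ belong to this interval and let $0\le t\le T$. Put $c=t+u_2(t)$ and $\xi(s)=u_2(t-s)-u_2(t)$. Then $\xi\in\Xi$, and $|y(t)-P(c,\xi)|\le r/2$ by the choice of $\sigma$. So (18) gives
$$u_1(t)=(\chi*u_2)(t)+O(\eta^2)$$
modulo $L$. This holds without reduction modulo $L$ at $t=0$, hence on $[0,T]$ by continuity. The same is true with the players exchanged. Therefore $u_i-\chi*\chi*u_i=O(\eta^2)$ on $(-\infty,T]$.

Lemma 10 gives $H(T)=O(\eta^2)$, so $H(T)\le\eta/2$ if $\eta$ was chosen small enough. Also $x(T)$ and $y(T)$ are within $r/2$ of points of the form $P(c,\xi)$, so they are interior to $\mathcal N$ relative to $X$. The interval therefore extends beyond $T$. It must be all of $[0,\infty)$. □

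*Proof of Theorem 2(ii).* Take all games within uniform distance less than $\sigma/8$ of the game in Proposition 11. Passing to one of them changes $V$ by less than $\sigma/4$ and $\Delta$ by less than $\sigma/2$. Its solutions are thus $\sigma$-solutions of the original game. This proves the claim for (4).

For a rule with profile $k$, prescribe $p_j=q_j=E(\ln(j/N))$ for $1\le j<N$, with $b_0$ arbitrary. If $N$ is large, (13) shows that $b_{\lfloor Ne^t\rfloor}$ satisfies the hypotheses of Proposition 11 for every exact continuation. By (13) again, $V(z_n)\ge1/2$ for $n\ge N$.

To obtain a polynomial, replace $U$ by $U((1-\epsilon)x,(1-\epsilon)y)$, mollify, and add $\epsilon(|y|^2-|x|^2)$. For small $\epsilon$, a sufficiently close polynomial approximation in $C^2$ is strongly concave–convex and lies in the open set. □

## 6. Examples

### 6.1. Vanishing stepsizes

Positive nonincreasing log-convex densities are g.i.d. [5], [20]. In the other direction, (6) gives $k=\sum_{i\ge1}\varepsilon(1-\varepsilon)^{i-1}\rho_\varepsilon^{*i}$, so a g.i.d. density has unbounded support. It also cannot satisfy $k(0+)=0$, since the concave function $1/\hat k$ grows at most linearly. Theorem 2 now decides the following cases.

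1. A rule with a profile which discards a fixed initial fraction of the history, however small, fails in some game.

2. The weights $g(u)\propto u^{a-1}(1-u)^{c-1}$, with $a,c>0$, solve every game if and only if $c\le1$. Indeed, $k(s)\propto e^{-as}(1-e^{-s})^{c-1}$ is decreasing and log-convex for $c\le1$, and vanishes at $0$ for $c>1$. In particular the Cesàro means of order $c>0$ solve every game exactly when $c\le1$. Brown's process is the endpoint of this range.

3. The weights $w_{nj}\propto1+\theta j/n$, with $\theta>-1$, solve every game if and only if $\theta\ge0$. Here $k\propto e^{-s}+\theta e^{-2s}$, which is log-convex for $\theta\ge0$. For $\theta<0$, $1/\hat k$ is proportional to $(\lambda+1)(\lambda+2)/(\lambda+\lambda_0)$ with $\lambda_0=(2+\theta)/(1+\theta)>2$. This function is strictly convex, so it is not Bernstein.

### 6.2. Small stepsizes

For $h>0$ let $W^h$ be a rule with $w_{nj}\propto\int_{(n-1-j)h}^{(n-j)h}k$ for large $n$. Exponential $k$ gives the geometric fictitious play of [10]. Uniform $k$ on $[0,1]$, with $h=1/m$, gives the mean of the last $m$ moves.

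**Corollary 12.** *If $k$ is g.i.d., then for every game and every $\delta>0$, all plays of $W^h$ satisfy $\limsup V(z_n)\le\delta$ once $h$ is small. Otherwise there is one game in which, for every small $h$, some exact play of $W^h$ satisfies $\liminf V(z_n)\ge1/2$.*

*Proof.* Put $b(t)=b_{N+\lfloor t/h\rfloor}$, with $b_j=b_0$ for $j<0$. Then $\sup_{t\ge0}|z(t)-z_{N+\lfloor t/h\rfloor}|$ is arbitrarily small when $h$ is small and $Nh$ is large. Apply (7) and Lemma 7 in the first case. In the second, apply Proposition 11 with $p_j=q_j=E((j-N)h)$ for $j<N$. □

### 6.3. Bilinear games

The criterion belongs to the concave–convex setting of [10]. Some kernels which are not g.i.d. still work in all matrix games, as a Lyapunov functional of the kind used by Levin and Nohel [17] shows.

**Proposition 13.** *Let $k\in C^1[0,\infty)$, with $k'$ absolutely continuous and $k''\ge-\gamma k'\ge0$ a.e. for some $\gamma>0$. If $U$ is bilinear, then $V(z(t))=O(e^{-\gamma t})$ uniformly over all solutions, and every rule with profile $k$ solves the game.*

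*Proof.* Here $\Phi$ is a skew-symmetric bilinear form. Put $v=V(z)$ and $a=-k'*b$, so that almost everywhere
$$\dot z=k(0)b-a,\qquad\dot a=-k'(0)b-k''*b .$$
For a.e. $t>0$ the Lipschitz function $s\mapsto v(s)-\Phi(b(t),z(s))$ is minimal at $t$, so $\dot v=\Phi(b,\dot z)=-\Phi(b,a)$. Define
$$\Lambda=k(0)v-\Phi(a,z)=\int_0^\infty(-k'(s))\,\Delta(b(t-s),z(t))\,ds .$$
By skew-symmetry $k(0)\dot v=\Phi(a,\dot z)$. Hence
$$\dot\Lambda=-\Phi(\dot a,z)=-\int_0^\infty k''(s)\,\Delta(b(t-s),z(t))\,ds\le-\gamma\Lambda .$$
Integrating the hypothesis gives $-k'\ge\gamma k$, so $\Lambda\ge\gamma\Delta(z,z)=\gamma v$. This proves the first claim. The second follows from Lemma 7 and (13). □

For example, the profile $k(s)=3\big((1-s)^+\big)^2$ ignores all stages before $n/e$. It solves every matrix game, and by Theorem 2 it fails on an open set of concave–convex games.
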